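# On the Logarithmic Advantage of the Optimal Attack on Benjamini Hochberg

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who may change $c$ p-values can inflate the false discovery rate (FDR) of the Benjamini-Hochberg (BH) procedure by planting $c$ false discoveries. This attack, INCREASE-c, was introduced by Chen, Szechtman and Seri, whose simulations for $c=1$ found it almost as damaging as the optimal attack. We ask how much better the optimal attack can be. With $N$ independent tests, and with the budget, level and null proportion fixed, the worst-case ratio of the two inflations has exact order $\log N$. When BH is guaranteed $s$ discoveries, the largest possible inflation has exact order $(c/s)\log(2+\theta s/c^2)$, where $\theta$ is the uncorrupted FDR. This holds in finite samples with absolute constants, so one corrupted p-value can be worth order $\log s$ false discoveries, and no more. For i.i.d. alternatives with a concave distribution function, we find the sharp constant in front of the logarithm. The ratio is unbounded even for Gaussian z-scores.

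## 1 Introduction

It is tempting to budget for $c$ corrupted p-values by allowing for $c$ extra false discoveries. This is correct for the attack INCREASE-c of Chen, Szechtman and Seri [2], which raises the FDR of BH [1] by the expected share of the rejection list that it planted. But the performance of one attack is only a lower bound on the damage. An analyst who relies on BH needs an upper bound over all attacks.

A second source of damage has to be considered. By choosing which p-values to change, the adversary also chooses where BH stops, and can stop it where the untouched nulls happen to be over-represented. This paper determines what that choice is worth.

### 1.1 Literature Review

The closest work is [2]. It formulates the adversary's problem, computes the inflation caused by INCREASE-c, and gives an optimal algorithm, MOVE-1, for $c=1$. It observes that MOVE-1 sometimes lowers the rejection count, and compares the two algorithms by simulation. It gives no upper bound on the optimal inflation. Zhang et al. [3, 4] bound the inflation by $c\,\mathbb E[1/(R\vee1)]$, with $R$ the post-attack rejection count, in Byzantine and conformal settings. Their attacked set is fixed in advance. Our lower bounds show that no constant multiple of this bound holds when the attack may depend on all the data.

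Dwork, Su and Zhang [5] and Su [6] allow all non-null p-values to be adversarial, and maximize the false discovery proportion over all thresholds. In our setting, with $s$ guaranteed discoveries, that approach and Doob's inequality bound the inflation by $c/s+2\sqrt{\theta/s}$. For a fixed budget we improve this rate from $s^{-1/2}$ to the optimal $s^{-1}\log s$. Ramdas [15] studies the sensitivity of discoveries to prespecified analysis choices, which involves no adversary.

We use the backward martingale of Storey, Taylor and Siegmund [7], the balls into bins view of [2], and the limiting threshold of Genovese and Wasserman [8]. Our hard instances lie near the critical regime of Chi [9]. The logarithm is a discrete counterpart of the Cauchy law with which planar Brownian motion hits a line [10]. The upper bound uses a variant of de Moivre's binomial summation identity [11].

### 1.2 Preliminaries

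There are $N$ tests, of which $N_0=\pi_0N$ are null and $N_1=N-N_0$ are alternative. The p-values are independent. Nulls are uniform on $[0,1]$, and each alternative has its own arbitrary law on $[0,1]$.

The procedure $BH_q$ finds the largest $k$ with $p_{(k)}\le qk/N$ and rejects the $k$ smallest p-values. Its false discovery proportion $FDP[BH_q;p]$ has mean $\theta:=\pi_0q$.

We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$ and $\log_+$ for the positive part of $\log$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute and may change between appearances.

### 1.3 The Adversary and the c-Perturbation Problem

As in [2], the adversary sees $p$, knows which tests are null, and changes at most $c$ coordinates, where $1\le c\le N$. The optimal inflation is
$$\Delta_c^*:=\mathbb E\Big[\max_{\|p'-p\|_0\le c}FDP[BH_q;p']\Big]-\theta .$$
The inflation caused by INCREASE-c is denoted $\Delta_c$.

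### 1.4 Main Results

Section 2 describes the rejection counts that the adversary can reach. Section 3 presents CHOOSE-c, which compares the two extreme ones and attains all of our lower bounds.

Section 4 shows that $\Delta_c^*\le C\Delta_c(\log(1/\Delta_c)+c/\theta)$ for all alternatives (Theorem 4.2). It then determines the worst-case inflation (Theorem 4.3), the worst-case ratio (Corollary 4.4), and the sharp constant for concave alternatives (Theorem 4.6).

Section 5 treats Gaussian z-scores and shows that, for concave alternatives, an adversary without the labels cannot gain the logarithm. All proofs not given in the text are in the Appendix.

## 2 BH as a Backward Walk over Bins

### 2.1 Reachable Rejection Counts

Put $x_i=Np_i/q$. Bin $k\le N$ is the interval $(k-1,k]$, with $0$ included in bin 1. Bin $N+1$ is $(N,N/q]$, and $B$ is the number of nulls in it. Define
$$V(t)=\#\{\text{nulls with }x_i\le t\},\qquad M(t)=\frac{V(t)}t,\qquad X_k=\#\{i:x_i\le k\}-k .$$
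For every integer $j$, let
$$k_j=\max\{1\le k\le N: X_k\ge -j\},\qquad\max\emptyset=0 .$$
Thus BH makes $k_0$ rejections, and $k_c\ge c$. Since $X_{k-1}\le X_k+1$, we have $X_{k_c}=-c$ whenever $B\ge c$.

**Lemma 2.1.** *After any $c$-perturbation, the rejection count $k'$ lies in $[k_{-c},k_c]$. If $k'\ge1$, then $|X_{k'}|\le c$ and the FDP is at most $M(k')+c/k'$.*

Indeed, a perturbation changes each $X_k$ and $V(k)$ by at most $c$, and the perturbed value of $X_{k'}$ is zero.

**Filtration.** Let $\mathcal F_t$ be generated by the variables $x_i\mathbf 1\{x_i>t\}$. Given $\mathcal F_t$, the nulls in $[0,t]$ are independent and uniform. Hence, for $t'<t$,
$$\mathbb E[M(t')\mid\mathcal F_t]=M(t),\qquad \operatorname{Var}(M(t')\mid\mathcal F_t)=M(t)\Big(\frac1{t'}-\frac1t\Big).\tag{1}$$
Each $k_j$ is a stopping time as $t$ decreases, so $\mathbb EM(k_c)=\theta$. We also record the identity
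$$M(k)-M(k_c)=\frac{(k_c-k)M(k_c)-\big(V(k_c)-V(k)\big)}{k}.\tag{2}$$

### 2.2 Poisson Bins

The following model describes the bins just below $k_c$. Fix $\lambda\in(0,1]$ and $\omega\in[0,1]$. Bins $1,2,\dots$ receive independent Poisson$(\lambda)$ numbers of balls, and each ball is independently null with probability $\omega$. Counting over the first $n$ bins, let
$$R_n=n-\#\text{balls},\qquad Z_n=\omega\lambda n-\#\text{nulls}.$$
For an integer $h\ge1$, set
$$\tau_h=\min\{n:R_n=h\},\qquad Z_h^*=\max\{Z_n:0\le n\le\tau_h,\ R_n\ge0\}.$$
Here $\tau_{2c}$ plays the role of $k_c-k_{-c}$, and $Z_n$ that of the numerator in (2).

**Lemma 2.2.** *(a) If $\lambda<1$, then both $\mathbb E(Z_{\tau_h})_+$ and $\mathbb EZ_h^*$ equal*
$$\frac h\pi\sqrt{\omega(1-\omega)}\,\log_+\frac1{h(1-\lambda)}+O(h).$$
*(b) If $\lambda=1$, $\omega\in[1/4,1/2]$ and $n_0\ge1$, then*
$$\mathbb E\big[(Z_{\tau_h})_+\wedge\sqrt{n_0};\ \tau_h\le n_0\big]\ge C^{-1}h\log_+(n_0/h^2)-Ch .$$

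Intuitively, near $\lambda=1$ the time $\tau_h$ has order $n$ with probability about $h/\sqrt n$, and $Z$ then fluctuates by about $\sqrt n$. Every dyadic scale therefore contributes about $h$.

## 3 Adversarial Algorithm: CHOOSE-c

When $B\ge c$, INCREASE-c moves $c$ nulls from bin $N+1$ into bin $k_c$, giving FDP $M(k_c)+c/k_c$. Otherwise it does nothing. It is shown in [2] that
$$\Delta_c=\mathbb E[c/k_c;\ B\ge c].$$

CHOOSE-c runs as follows:

1. Form the perturbation of INCREASE-c.
2. IF $k_{-c}\ge1$, form a second perturbation of $p$ by setting any $c$ p-values in the first $k_{-c}$ bins to 1.
3. Submit the perturbation with the larger FDP.

The second perturbation lowers $X_k$ by $c$ for all $k\ge k_{-c}$. Its rejection count is therefore $k_{-c}$, and its FDP is at least $M(k_{-c})-c/k_{-c}$. So the inflation $\Delta_c^{\rm ch}$ of CHOOSE-c satisfies
$$\Delta_c^*\ge\Delta_c^{\rm ch}\ge\Delta_c+\mathbb E\Big[\Big(M(k_{-c})-M(k_c)-\frac{2c}{k_{-c}}\Big)_+;\ k_{-c}\ge1,\ B\ge c\Big].\tag{3}$$

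## 4 Theoretical Analysis: The Value of the Optimal Attack

### 4.1 Case of Arbitrary Alternatives

Throughout this subsection, $q\le1/2$, $\pi_0\ge1/2$ and $c\le N/8$. Both upper bounds come from one inequality, in which $1/0=\infty$.

**Proposition 4.1.** *Let $U,\Gamma>0$ satisfy $c\,\mathbb E[k_{-c}^{-1}\wedge U]\le\Gamma$. Then*
$$\Delta_c^*\le\mathbb P(k_{-c}^{-1}>U)+C\,\Gamma\log\Big(2+\frac{\theta U}{\Gamma^2}+\frac{cU}\Gamma\Big).$$

Its first consequence turns the performance of INCREASE-c into a guarantee against every attack.

**Theorem 4.2.** *For every collection of alternative distributions,*
$$\Delta_c\le\Delta_c^*\le C\,\Delta_c\Big(\log\frac1{\Delta_c}+\frac c\theta\Big).$$

Next, let $\mathcal P_s$ be the set of collections of alternative distributions for which $k_{-c}\ge s$ almost surely. In words, BH makes at least $s$ discoveries whatever the adversary does. This holds, for example, if $s+c$ alternative p-values are always at most $qs/N$.

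**Theorem 4.3.** *For every integer $s$ with $c\le s\le N_1/7$,*
$$C^{-1}\frac cs\log\Big(2+\frac{\theta s}{c^2}\Big)\le\sup_{\mathcal P_s}\Delta_c^{\rm ch}\le\sup_{\mathcal P_s}\Delta_c^*\le C\,\frac cs\log\Big(2+\frac{\theta s}{c^2}\Big).$$

On $\mathcal P_s$ we have $\Delta_c\le c/s$. Counting planted discoveries thus gives the correct worst-case order exactly when $c$ is at least of order $\sqrt{\theta s}$.

**Corollary 4.4.** *Fix $q$ and $c$, and let $\pi_0$ stay bounded away from 1. For all sufficiently large $N$,*
$$C^{-1}\log N\le\sup\frac{\Delta_c^*}{\Delta_c}\le C\log N,$$
*where the supremum is over all collections of alternative distributions.*

### 4.2 Case of Concave Alternatives

The hard instances of Theorem 4.3 vary with $N$. We now fix the alternative distribution.

**Assumption 4.5.** The level $q\in(0,1)$ and budget $c$ are fixed, and $N_0/N$ tends to a limit in $(0,1)$, still denoted $\pi_0$. The alternatives are i.i.d. with a concave distribution function $F$ that is continuously differentiable on $(0,1)$ and has $F(0)=0$. With $H(t)=\pi_0t+(1-\pi_0)F(t)$, there is a $t^*\in(0,q)$ such that
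$$H(t^*)=t^*/q,\qquad\lambda:=qH'(t^*)<1 .$$

Here $t^*$ is the limiting BH threshold. Let $\omega:=\pi_0/H'(t^*)$ be the local false discovery rate at that threshold.

**Theorem 4.6.** *Under Assumption 4.5, every limit point of $\Delta_c^*/\Delta_c$ or of $\Delta_c^{\rm ch}/\Delta_c$ as $N\to\infty$ is finite and equals*
$$\frac2\pi\sqrt{\omega(1-\omega)}\,\log_+\frac1{c(1-\lambda)}+O(1).$$
*The error is bounded by an absolute constant, uniformly in $F$, $q$, $\pi_0$ and $c$.*

In particular, the intermediate rejection counts add asymptotically only $O(\Delta_c)$ to what CHOOSE-c obtains from the two extreme ones.

## 5 Gaussian z-Scores and the Oblivious Adversary

The main example in [2] has one-sided p-values, with $N(0,1)$ null scores and $N(\mu,1)$ alternative scores.

**Corollary 5.1.** *In this model, fix $q$, $\pi_0\in(0,1)$ and $c$. As $\mu\downarrow0$, the limit points of $\Delta_c^*/\Delta_c$ as $N\to\infty$ equal*
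$$\frac4\pi\sqrt{\theta(1-\theta)}\,\log\frac1\mu+O_{q,\pi_0,c}(1).$$

The limit in $N$ is taken first, and at $\theta=0.09$ the coefficient is only about $0.36$. There is therefore no conflict with the near equality observed in [2] at $N=1000$.

To model an adversary who does not know the labels, let each test be null independently with probability $\pi_0$. Call an attack *oblivious* if it depends only on $p$ and independent randomness.

**Proposition 5.2.** *Under Assumption 4.5 with random labels, Theorem 4.6 still holds, but every oblivious attack has inflation at most $(3+o(1))\Delta_c$.*

## 6 Conclusions

For a fixed budget, INCREASE-c is within a logarithmic factor of optimal for all independent alternatives, and this factor cannot be improved. The extra damage comes from choosing where BH stops, and two candidate stopping points suffice to obtain it. We have not optimized the absolute constants in Section 4.1, and we do not claim that the term $c/\theta$ in Theorem 4.2 is sharp. The proofs use independence and do not cover positively dependent p-values.

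## 7 Appendix

### 7.1 Poisson Bins

**Proof of Lemma 2.2.** Write $\varepsilon=1-\lambda$ and $\tau=\tau_h$. The walk $R$ has i.i.d. integer steps of at most 1. The hitting time theorem [12] therefore gives
$$\mathbb P(\tau=n)=\frac hn\,\mathbb P\big(\mathrm{Poisson}(\lambda n)=n-h\big).$$
In particular, $\mathbb P(\tau_1=n)\le Cn^{-3/2}$. Use Stirling's formula and $0\le y\log(y/m)-y+m\le(y-m)^2/m$. For $\lambda\ge1/2$ and $4h^2\le n\le\varepsilon^{-2}$, they give
$$\mathbb P(\tau=n)=\frac h{\sqrt{2\pi}\,n^{3/2}}\exp\big(O(h^2/n+\varepsilon^2n)\big).\tag{4}$$

Given $\tau=n$, the first $n$ bins contain $n-h$ balls. Hence
$$Z_\tau=\omega(h-\varepsilon\tau)+\xi,$$
where $-\xi$ is conditionally a centered Binomial$(n-h,\omega)$ variable. A sum of i.i.d. centered variables bounded by 1 is within Wasserstein distance $C$ of the centered normal law of equal variance [13]. So
$$\mathbb E[\xi_+\mid\tau=n]=\sqrt{(n-h)\omega(1-\omega)/(2\pi)}+O(1).\tag{5}$$

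*Part (b).* Here $Z_\tau\ge\xi$, and $\xi_+\wedge\sqrt n\ge\xi_+-\xi^2/(4\sqrt n)$. For $n\ge4h^2$, (5) then gives
$$\mathbb E[\xi_+\wedge\sqrt n\mid\tau=n]\ge\sqrt n/12-C.$$
Sum against (4) over $4h^2\le n\le n_0$.

*Part (a), terminal value.* Wald's identity gives $\mathbb E\tau=h/\varepsilon$, so $\mathbb E|h-\varepsilon\tau|\le2h$. By (5),
$$\mathbb E(Z_\tau)_+=\sqrt{\omega(1-\omega)/(2\pi)}\ \mathbb E\sqrt\tau+O(h).$$
If $\varepsilon h\ge1/2$, then $\mathbb E\sqrt\tau\le\sqrt2h$, which suffices. Otherwise, the values $\tau<4h^2$ contribute at most $2h$ to $\mathbb E\sqrt\tau$, and the values $\tau>\varepsilon^{-2}$ contribute at most $\varepsilon\mathbb E\tau=h$. Summing (4) over the remaining values gives
$$\mathbb E\sqrt\tau=\frac{2h}{\sqrt{2\pi}}\log\frac1{\varepsilon h}+O(h),$$
as required.

*Part (a), maximum.* Clearly $Z_h^*\ge(Z_\tau)_+$. For the converse, note that $Z$ is a martingale with step variance at most 1, and that $\tau_j$ is a sum of $j$ copies of $\tau_1$. For $y\ge1$ and $m=\lceil y^2\rceil$,
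$$\mathbb P(|Z_{\tau_j}|>y)\le\mathbb P(\tau_j>m)+\frac{\mathbb EZ^2_{\tau_j\wedge m}}{y^2}\le\frac{2j\,\mathbb E[\tau_1\wedge m]}{y^2}\le\frac{C_1j}y .\tag{6}$$
Taking $C_1\ge1$ makes the final bound valid for all $y>0$.

Stop at the first $n\le\tau$ with $R_n\ge0$ and $Z_n>x$. At most $h$ levels remain to be climbed, so the strong Markov property and (6) give
$$\mathbb P(Z_\tau>x-y)\ge(1-C_1h/y)\,\mathbb P(Z_h^*>x).$$
Let $x\ge4C_1h$. The choice $y=x/2$ yields $\mathbb P(Z_h^*>x)\le4C_1h/x$. The choice $y=\sqrt{hx}$ then yields
$$\mathbb P(Z_h^*>x)\le\mathbb P\big(Z_\tau>x-\sqrt{hx}\big)+4C_1^2(h/x)^{3/2}.$$
The event on the right implies $x<2Z_\tau$, and hence $x<Z_\tau+\sqrt{2hZ_\tau}$. Integrating over $x$,
$$\mathbb EZ_h^*\le\mathbb E(Z_\tau)_++\sqrt{2h}\,\mathbb E\sqrt{(Z_\tau)_+}+O(h).$$
Finally, (6) gives $\mathbb E\sqrt{(Z_\tau)_+}\le2\sqrt{C_1h}$. ∎

### 7.2 Arbitrary Alternatives: Upper Bounds

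Both upper bounds resample nulls between two windows. Fix $0<a\le b<b'\le N/q$, and put
$$\ell=b'-b,\qquad A=V(a),\qquad G=V(b')-V(b).$$
Let $\mathcal K$ be generated by all the alternatives and by the identities and values of the nulls outside $[0,a]\cup(b,b']$. Then $X_k-A$ is $\mathcal K$-measurable for $a<k\le b$, and so is $X_k$ for $k>b'$.

Given $\mathcal K$, the total $n=A+G$ is fixed and $A$ is Binomial$(n,a/(a+\ell))$. Its mass function $f$ satisfies
$$f(y+1)\,\frac{y+1}a=f(y)\,\frac{n-y}\ell .\tag{7}$$

**Lemma 7.1.** *For a $\mathcal K$-measurable integer $v$, and with expectations conditional on $\mathcal K$,*
$$\mathbb E\Big[\sqrt{\tfrac Aa};A=v\Big]\le2\,\mathbb E\Big[\Big(\sqrt{\tfrac{A+1}a}-\sqrt{\tfrac G\ell}\Big)_+;A\ge v\Big],\tag{8}$$
$$\mathbb E\Big[\sqrt{\tfrac Aa};A=v\Big]\le\mathbb E\Big[\tfrac1{\sqrt a}+2\Big(\sqrt{\tfrac{G+1}\ell}-\sqrt{\tfrac Aa}\Big)_+;A\le v\Big].\tag{9}$$

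*Proof.* We may assume $0\le v\le n$. Write the left side as the difference of the expectations over $\{A\ge v\}$ and $\{A\ge v+1\}$. By (7), it equals
$$\mathbb E\Big[\sqrt{A/a}-\frac{G/\ell}{\sqrt{(A+1)/a}};\ A\ge v\Big].$$
Now (8) follows from $\alpha-\gamma^2/\alpha\le2(\alpha-\gamma)$, with $\alpha=\sqrt{(A+1)/a}$ and $\gamma=\sqrt{G/\ell}$.

For (9), use $\{A\le v\}$ and $\{A\le v-1\}$ instead. Put $\alpha=\sqrt{A/a}$, $\alpha'=\sqrt{(A-1)_+/a}$ and $\gamma=\sqrt{(G+1)/\ell}$. By (7), the left side equals
$$\mathbb E\big[(\alpha-\alpha')+\alpha'(1-\alpha^2/\gamma^2);\ A\le v\big].$$
The two summands are at most $a^{-1/2}$ and $2(\gamma-\alpha)_+$, respectively. ∎

**Proof of Proposition 4.1.** Let $L$ be the logarithm in the statement. Invert time by setting
$$W(u)=M(1/u),\qquad T=1/k_c,\qquad T'=1/k_{-c},\qquad Y=T'\wedge U .$$
Lemma 2.1 and $\mathbb EW(T)=\theta$ give
$$\Delta_c^*\le\mathbb P(T'>U)+\Gamma+S,\qquad S:=\mathbb E\Big[\sup_{T\le u\le T'}\big(W(u)-W(T)\big);\ T'\le U\Big].$$
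We show that $S\le C\Gamma L$.

*Step 1: dyadic decomposition.* Let $J\ge0$ be the least integer for which $d_0:=U2^{-J}$ satisfies $\theta d_0\le\Gamma^2$. Then $J+1\le CL$. Let $d$ range over $d_0,2d_0,\dots,U$, and let $T^d$ be the least multiple of $d$ strictly greater than $T$. Note that $T^{2d}\in\{T^d,T^d+d\}$. For $T\le u\le U$,
$$W(u)-W(T)=\big[W(u\wedge T^{d_0})-W(T)\big]+\sum_d\big[W(u\wedge T^{2d})-W(u\wedge T^d)\big],$$
and the term indexed by $d$ vanishes unless $T^d<u$.

By (1) and Doob's inequality,
$$\mathbb E\Big[\sup_{0\le v\le d}\big(W(u+v)-W(u)\big)\,\Big|\,\mathcal F_{1/u}\Big]\le2\sqrt{dW(u)} .$$
So the first bracket contributes at most $2\sqrt{\theta d_0}\le2\Gamma$. The event $\{T^d=u\le T'\}$ belongs to $\mathcal F_{1/u}$. Therefore
$$S\le2\Gamma+2\sum_{d,i}Q_{d,i},\qquad Q_{d,i}:=\sqrt d\ \mathbb E\big[\sqrt{W(id)};\ (i-1)d\le T<id\le T'\big].\tag{10}$$
Here and below, the pairs $(d,i)$ satisfy $1/N<id\le U$.

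For an interval $I\subset[0,N/q]$, let $V(I)$ be its null count, and put
$$\eta_I=\frac{(\theta|I|-V(I))_+}{\sqrt{\theta|I|}},\qquad\zeta=1+\max_I\big|\sqrt{V(I)}-\sqrt{\theta|I|}\big| .$$
The maximum is over bin $N+1$ and the intervals $[0,1/(id)]$. There are at most $2^J+1$ such intervals.

*Step 2: terms with $i\ge4$.* Put $u=id$ and use the windows given by
$$a=\frac1u,\qquad b=\frac1{u-d},\qquad b'=\frac1{u-2d},\qquad I_{d,i}=(b,b'] .$$
They are admissible because $b'\le2a<2N\le N/q$.

Let $X^*=\max\{X_k:a<k\le b\wedge N\}$. If this range contains no integer, then $Q_{d,i}=0$. The event in $Q_{d,i}$ implies that $k_c\le b'$ and that $X^*$ takes one of the $2c$ values $y\in\{-c,\dots,c-1\}$.

Both $X^*-A$ and $\{k_c\le b'\}$ are $\mathcal K$-measurable, so (8) applies to each $y$. Moreover, $X^*\ge y$ and $k_c\le b'$ together imply $u-2d\le T<u$. Comparing both square roots in (8) with $\sqrt\theta$, and using $\ell\ge d/u^2$, we obtain
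$$Q_{d,i}\le4c\,\mathbb E\big[\zeta\sqrt{du}+u\,\eta_{I_{d,i}};\ u-2d\le T<u\big].$$
On this event, $u\le2T$, $d\le T/2$ and $T\le Y$.

Let $P(t)$ be the set of pairs with $i\ge4$ and $(i-2)d\le t<id$. It contains at most two pairs for each $d$. Define
$$\eta=\max_{0<t<U}\ \sum_{(d,i)\in P(t)}\eta_{I_{d,i}} .$$
Summing the geometric series in $\sqrt d$ gives
$$\sum_{d,\ i\ge4}Q_{d,i}\le Cc\,\mathbb E[Y(\zeta+\eta)].\tag{11}$$

*Step 3: terms with $i\le3$.* Keep $u=id$ and $a=1/u$, but take bin $N+1$ as the second window. Then $\ell\ge N>a$. Let $X^*=\max_{a<k\le N}X_k$. The event in $Q_{d,i}$ again implies $-c\le X^*\le c-1$, and $X^*\le c-1$ implies $T'\ge u$. Applying (9) to each of the $2c$ values,
$$Q_{d,i}\le10c\sqrt{du}\ \mathbb E[\zeta;T'\ge u]\le Ccd\,\mathbb E[\zeta;Y\ge d].$$
Since $\sum_dd\,\mathbf 1\{d\le Y\}\le2Y$,
$$\sum_{d,\ i\le3}Q_{d,i}\le Cc\,\mathbb E[Y\zeta].\tag{12}$$

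*Step 4: exponential moments.* For a binomial variable $D$ with mean $m$, the Chernoff bound and $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give
$$\mathbb P(|\sqrt D-\sqrt m|\ge x)\le2e^{-x^2}.$$
Hence $\mathbb Ee^\zeta\le C2^J\le e^{CL}$.

To treat $\eta$, fix $t$ and a subset of $P(t)$. Let $\varphi=\sum_I\mathbf 1_I/\sqrt{\theta|I|}$, summed over the corresponding intervals. For pairs in $P(t)$ we have $d/(4t^2)\le|I_{d,i}|\le4d/t^2$. Consequently,
$$\sum_{\text{nulls }j}\mathbb E\varphi(x_j)^2=\sum_{I,I'}\frac{|I\cap I'|}{\sqrt{|I||I'|}}\le\sum_{I,I'}\sqrt{\frac{|I|\wedge|I'|}{|I|\vee|I'|}}\le C(J+1).$$
By independence, and since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb E\exp\Big(\sum_I\frac{\theta|I|-V(I)}{\sqrt{\theta|I|}}\Big)\le e^{C(J+1)} .$$
The set $P(t)$ depends only on $\lfloor t/d_0\rfloor$ and has at most $4^{J+1}$ subsets. So $\eta$ is the maximum of at most $2^J4^{J+1}$ such sums, and $\mathbb Ee^\eta\le e^{CL}$.

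Thus each $\Xi\in\{\zeta,\eta\}$ satisfies $\mathbb E(\Xi-C_2L)_+\le e^{-L}$ for an absolute constant $C_2$. As $e^{-L}\le\Gamma/(cU)$,
$$c\,\mathbb E[Y\Xi]\le C_2L\,c\,\mathbb EY+cUe^{-L}\le C\Gamma L .$$
Combining this with (10)–(12) completes the proof. ∎

The next lemma compares the smallest reachable count with the largest.

**Lemma 7.2.** *Let $a_0=\lceil1536c^2/\theta\rceil$ and $U=1/a_0$. With $T$, $T'$ and $Y$ as above, $\mathbb EY\le4\,\mathbb ET$.*

*Proof.* If $a_0\ge N$, then $Y\le1/N\le T$. So assume $a_0<N$, in which case $Y\ge1/N$.

Fix an integer $a\in[a_0,N)$ and put $\delta=1/(16c)$. Use the windows and the maximum $X^*$ of Step 3. Then
$$\{k_{-c}\le a\}=\{X^*<c\},\qquad\{k_c\le a\}=\{X^*<-c\}.$$
Given $\mathcal K$, lowering $A$ by $2c$ therefore maps the first event into the second.

Suppose that $y\ge(1-\delta)\theta a$ and $n-y\le(1+\delta)\theta\ell$. Since $2c\le\delta\theta a\le\delta\theta\ell$, (7) gives
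$$\frac{f(y-2c)}{f(y)}\ge\Big(\frac{\ell(y-2c)}{a(n-y+2c)}\Big)^{2c}\ge(1-4\delta)^{2c}\ge\frac12 .$$
It follows that
$$\mathbb P(k_{-c}\le a)\le2\mathbb P(k_c\le a)+\mathbb P\big(k_{-c}\le a,\ M(a)<(1-\delta)\theta\big)+\mathbb P\big(G>(1+\delta)\theta\ell\big).$$
By Chebyshev's inequality, the last term is at most $1/(\delta^2\theta N)\le\mathbb EY/(\delta^2\theta)$.

For the middle term, let $\sigma$ be the largest integer $k\in[a,N]$ at which $|M(k)-\theta|>\delta\theta$, or $X_k\ge c$, or $k=a$. Then $1/\sigma\le Y$, and $M(k)\le2\theta$ for $k>\sigma$. By (1),
$$\mathbb E(M(\sigma)-\theta)^2\le\frac\theta N+2\theta\,\mathbb E\Big[\frac1\sigma-\frac1N\Big]\le2\theta\,\mathbb EY .$$
The middle event forces $|M(\sigma)-\theta|>\delta\theta$, so its probability is at most $2\mathbb EY/(\delta^2\theta)$.

Taking $a=\lfloor1/u\rfloor$, we conclude that for $0<u\le U$,
$$\mathbb P(T'\ge u)\le2\mathbb P(T\ge u)+768c^2\,\mathbb EY/\theta .$$
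This is trivial when $a\ge N$. Integration over $(0,U]$ gives $\mathbb EY\le2\mathbb ET+\mathbb EY/2$. ∎

**Proof of Theorem 4.2.** The binomial variable $B$ has mean at least $N/4\ge2c$. Hence
$$\mathbb P(B<c)\le e^{-N/32},\qquad\Delta_c\ge(1-e^{-N/32})/N .\tag{13}$$
These imply $\mathbb P(B<c)\le32\Delta_c$. Since $cT\le1$, we get $c\,\mathbb ET\le33\Delta_c$.

By Lemma 7.2, Proposition 4.1 applies with $U=1/a_0$ and $\Gamma=132\Delta_c$. Markov's inequality gives
$$\mathbb P(T'>U)\le a_0\mathbb EY\le C(c/\theta)\Delta_c.$$
The logarithm in the proposition is at most $C(1+\log(1/\Delta_c))$, and $1\le c/\theta$. ∎

### 7.3 Arbitrary Alternatives: The Worst Case

**Proof of Theorem 4.3.** The upper bound is Proposition 4.1 with $U=1/s$ and $\Gamma=c/s$. For the lower bound, we will choose a large absolute constant $\beta\ge4$, and then a sufficiently large absolute constant $C_0$.

*Case 1: $\theta s<C_0c^2$.* Put $s+c$ alternative p-values at 0 and the rest at 1. This collection is in $\mathcal P_s$. On $\{B\ge c\}$ we have $k_c=s+2c+V(k_c)$, so $1/k_c=(1-M(k_c))/(s+2c)$. Optional stopping gives
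$$\Delta_c=\frac c{s+2c}\,\mathbb E[1-M(N);B\ge c]\ge\frac c{3s}(1-\theta)\,\mathbb P(B\ge c).$$
The inequality holds because $1-M(N)$ is increasing in $B$. By (13), the right side is at least $C^{-1}c/s$, which suffices in this case.

*Case 2: $\theta s\ge C_0c^2$.* We build a stretch of bins on which $X$ has almost no drift.

*Construction.* Put
$$g=\lfloor1/(2\theta)\rfloor,\qquad\omega=g\theta\in[1/4,1/2],\qquad K=\lceil2s/g\rceil .$$
Then $K\ge4\theta s\ge4C_0c^2$ and $3gK\le7s\le N_1$. Call $(g(i-1),gi]$ the $i$-th block. On the $x$-scale, place

- $g-1$ alternatives at the point $gi$, for each $1\le i\le3K$;
- $r=\lceil(1-\omega)K+3\beta\sqrt K\rceil$ alternatives at 0;
- $\lfloor2(1-\omega)K-4\beta\sqrt K\rfloor$ alternatives independently and uniformly in $(gK,3gK]$.

This uses at most $3gK$ alternatives. Give the others p-value 1. If $V_1(t)$ counts the uniform alternatives in $[0,t]$, then
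$$X_{gi}=r+V(gi)+V_1(gi)-i\qquad(i\le3K).\tag{14}$$
Within each of these blocks, $X$ is largest at the right endpoint, because of the $g-1$ alternatives placed there. So any $k_j\le3gK$ is a multiple of $g$. Taking $i=\lceil K/2\rceil$ in (14) gives $X_{gi}\ge c$. Hence $k_{-c}\ge s$ always, and the collection is in $\mathcal P_s$.

*Location of $k_c$.* We claim that the $\mathcal F_{k_c}$-measurable event
$$\mathcal A=\big\{B\ge c,\ \ 2gK\le k_c\le3gK,\ \ |gM(k_c)-\omega|\le\beta/\sqrt K\big\}$$
has probability at least $1/2$.

The variables $X_{2gK}$ and $X_{3gK}$ have means $\beta\sqrt K+O(1)$ and $-\beta\sqrt K+O(1)$, and variances at most $2K$. Outside an event of probability $O(\beta^{-2})$, we therefore have $X_{2gK}\ge0$ and $X_{3gK}\le-\beta\sqrt K/2$.

Bins $3gK+1,\dots,N$ contain only nulls. Since $\theta\le1/2$,
$$\mathbb P\Big(\max_{k>3gK}X_k-X_{3gK}\ge y\Big)\le\sum_{n\ge1}e^{\theta n(e-1)-n-y}\le Ce^{-y}.$$
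Apply this with $y=\beta\sqrt K/2-c\ge\beta\sqrt K/4$.

Finally, Doob's inequality gives
$$\mathbb P\Big(\max_{k\ge2gK}|gM(k)-\omega|>\beta/\sqrt K\Big)\le\beta^{-2}.$$
Together with (13), these bounds prove the claim for large $\beta$ and $C_0$. Fix $\beta$. The constants below do not depend on $C_0$.

*Poisson coupling.* Condition on $\mathcal F_{k_c}$, on the event $\mathcal A$, and write $k_c=gi$. There are $\omega i+O(\sqrt K)$ nulls distributed uniformly over the first $i$ blocks. By (14) and $X_{k_c}=-c$, there are also $(1-\omega)(i-K)+O(\sqrt K)$ alternatives distributed uniformly over blocks $K+1,\dots,i$.

Put $n_0=\lfloor c\sqrt K\rfloor\le K/2$. We use two total variation bounds:

- Binomial$(n,\rho)$ is within $\rho$ of Poisson$(n\rho)$ [14].
- Poisson$(m)$ is within $|\sqrt m-\sqrt{m'}|$ of Poisson$(m')$, by the Hellinger bound.

Apply them to the totals of the two types in blocks $i,i-1,\dots,i-n_0+1$. Given these totals, the allocation to blocks is uniform. So the random loads of these blocks are within total variation $O(\sqrt{n_0/K})$ of the first $n_0$ Poisson bins with parameters $\lambda=1$ and $\omega$.

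Define $R$, $Z$ and $\tau=\tau_{2c}$ from these loads, and let
$$\psi=\big((Z_\tau)_+\wedge\sqrt{n_0}\big)\mathbf 1\{\tau\le n_0\}.$$
The coupling changes the mean of $\psi$ by $O(n_0/\sqrt K)=O(c)$. By Lemma 2.2(b), on $\mathcal A$,
$$\mathbb E[\psi\mid\mathcal F_{k_c}]\ge C^{-1}c\log(K/c^2)-Cc .$$

*Conclusion.* By (14), $X_{g(i-n)}=-c+R_n$. If $\tau\le n_0$, then $k_{-c}=g(i-\tau)\le7s$, and (2) gives
$$M(k_{-c})-M(k_c)\ge\frac{Z_\tau-\beta c}{k_{-c}}.$$
On $\mathcal A$, the integrand in (3) is therefore at least $(\psi-(\beta+2)c)/(7s)$. Hence
$$\Delta_c^{\rm ch}\ge\frac cs\Big(C^{-1}\log\frac{\theta s}{c^2}-C\Big).$$
For large $C_0$, this is the desired bound. ∎

**Proof of Corollary 4.4.** Theorem 4.2 and (13) bound the ratio by $C(\log N+c/\theta)$. For the lower bound, take $s=\lfloor N_1/7\rfloor$ in Theorem 4.3 and use $\Delta_c\le c/s$ on $\mathcal P_s$. ∎

### 7.4 Concave Alternatives

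**Proof of Theorem 4.6.** Put $\kappa=t^*/q\in(0,1)$. The concave function $H(t)-t/q$ is positive just to the left of $t^*$ and negative everywhere to its right. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the nulls and to the alternatives. For each fixed $\delta>0$, it shows that the events
$$\mathcal A=\{B\ge c,\ |k_c/N-\kappa|\le\delta,\ |M(k_c)-\pi_0q|\le\delta\},\qquad\mathcal A'=\{k_{-c}\ge(\kappa-\delta)N\}$$
fail with probability exponentially small in $N$. Their complements are thus negligible at scale $1/N$. In particular, $N\Delta_c\to c/\kappa$.

Given $\mathcal F_{k_c}$, the p-values in the first $k_c$ bins are independent, with their original laws conditioned on those bins. The numbers of nulls and alternatives among them, divided by $N$, tend in probability to $\pi_0t^*$ and $(1-\pi_0)F(t^*)$.

It follows that the null and alternative loads of bins $k_c,k_c-1,\dots$ converge in finite-dimensional distribution to independent Poisson variables. Their means are $\pi_0q=\omega\lambda$ and $q(1-\pi_0)F'(t^*)=(1-\omega)\lambda$. By (2), jointly in distribution,
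$$X_{k_c-n}+c\to R_n,\qquad\kappa N\big(M(k_c-n)-M(k_c)\big)\to Z_n,\qquad k_c-k_{-c}\to\tau_{2c}.$$

We next check uniform integrability. For small $\delta$ and large $N$, on $\mathcal A$ each bin in $[(\kappa-\delta)N,k_c]$ has conditional mean load at most some fixed $\lambda'<1$. On $\mathcal A\cap\mathcal A'$, the event $k_c-k_{-c}>n$ requires the $n$ bins ending at $k_c$ to lie in this range and to hold more than $n-2c$ balls. By the Chernoff bound, its probability decays exponentially in $n$, uniformly in large $N$. Also, (2) gives
$$M(k)-M(k_c)\le\frac{k_c-k_{-c}}{k_{-c}}\qquad(k_{-c}\le k\le k_c).$$
So $N\max_{k_{-c}\le k\le k_c}(M(k)-M(k_c))$ is uniformly integrable on $\mathcal A\cap\mathcal A'$.

Lemma 2.1, including its restriction $X_{k'}\ge-c$, now gives
$$\limsup\kappa N\Delta_c^*\le c+\mathbb EZ_{2c}^* .$$
Inequality (3) and Fatou's lemma give
$$\liminf\kappa N\Delta_c^{\rm ch}\ge c+\mathbb E(Z_{\tau_{2c}}-2c)_+\ge\mathbb E(Z_{\tau_{2c}})_+-c .$$
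Divide by $\kappa N\Delta_c\to c$ and apply Lemma 2.2(a) with $h=2c$. ∎

### 7.5 Gaussian z-Scores and the Oblivious Adversary

**Proof of Corollary 5.1.** Let $\bar\Phi$ be the standard normal tail and $\rho=-\bar\Phi'/\bar\Phi$ its hazard rate. The function $F(t)=\bar\Phi(\bar\Phi^{-1}(t)-\mu)$ is strictly concave, with $F'(0+)=\infty$. Since $H(q)<1$, Assumption 4.5 holds.

The equation for $t^*$ reads
$$\frac{F(t^*)}{t^*}=\Lambda:=\frac{1-\theta}{(1-\pi_0)q}>1.$$
With $z=\bar\Phi^{-1}(t^*)$, this gives
$$\int_{z-\mu}^z\rho(y)\,dy=\log\Lambda,\qquad1-\lambda=(1-\theta)\Big(1-\frac{\rho(z-\mu)}{\rho(z)}\Big).$$
As $\mu\downarrow0$, the first equation forces $z\to\infty$. Since $\rho(y)\sim y$ and $\rho'(y)\to1$, we obtain $\mu z\to\log\Lambda$ and
$$1-\lambda\sim\frac{(1-\theta)\mu^2}{\log\Lambda}.$$
Also $\omega=\theta/\lambda=\theta+O_{q,\pi_0}(\mu^2)$. Substitute into Theorem 4.6. ∎

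**Proof of Proposition 5.2.** Include the labels in each $\mathcal F_t$. Since $N_0/N$ concentrates exponentially around $\pi_0$, the proof of Theorem 4.6 is unchanged, and $\mathbb EM(k_c)=\pi_0q$.

Given $p$, test $i$ is null with probability $\pi_0/H'(p_i)$, which is nondecreasing in $p_i$. Let $\bar\omega_k$ be the average of these probabilities over the p-values in the first $k$ bins. It is nondecreasing in $k$, and
$$\mathbb E[M(k)\mid p]=\bar\omega_k\,(1+X_k/k).$$

Condition also on the adversary's randomness, so that the rejection count $k'$ of an oblivious attack is determined by $p$. On $\{k_{-c}\ge1\}$, Lemma 2.1 gives
$$\mathbb E\big[FDP[BH_q;p']-M(k_c)\mid p\big]\le\bar\omega_{k_c}\Big(\frac c{k'}+\frac c{k_c}\Big)+\frac c{k'}\le\frac{3c}{k_{-c}} .$$
The inflation is therefore at most
$$3\,\mathbb E[c/k_{-c};\,k_{-c}\ge1]+\mathbb P(k_{-c}=0)=(3+o(1))\frac c{\kappa N}=(3+o(1))\Delta_c .\qquad∎$$
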